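\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cg}{C_{\mathrm{gr}}}

\begin{document}
\title{On the Worst-Case Loss of Optimally Labeled Group Codes: An Inverse Ackermann Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input alphabet of a discrete memoryless channel can be made into a group in many ways. We ask what fraction of the Shannon capacity shifted group codes are guaranteed to achieve, under the average error criterion, when the best way is chosen. If the alphabet size $q$ is a power of two, or if input symbols may be discarded, the worst-case ratio of Shannon capacity to group code capacity is $\alpha(q)+O(1)$, where $\alpha$ is the inverse Ackermann function. In particular, no constant fraction can be guaranteed for all alphabet sizes. When the group must occupy the whole alphabet, we determine the ratio for every $q$ up to a constant factor. We also determine it up to an additive constant when each symbol may carry up to $M$ group elements.
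\end{abstract}

\section{Introduction}

The cost of algebraic structure in channel coding is an old subject. Linear codes lose nothing on suitably symmetric channels \cite{elias,dobrushin}, but Ahlswede showed that group codes fall short of capacity in general, and can even have capacity zero on a useful channel \cite{ahlswede}. Ahlswede and Gemma then showed that a generalized form of shifted linear codes achieves some positive rate whenever the Shannon capacity is positive \cite{ag}. Como and Fagnani found the capacity of Abelian group codes over symmetric channels \cite{cf}. Sahebi and Pradhan gave bounds for arbitrary channels \cite{sp}, and these were developed further in \cite{sp2,ppm}.

The motivation in \cite{sp} is that every finite alphabet carries an Abelian group structure. The bounds of \cite{cf,sp,sp2,ppm} treat that structure as given. A general channel does not come with one, however, and the designer is free to choose both the group and the assignment of its elements to input symbols. How much of the Shannon capacity does the best choice guarantee?

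For binary inputs the answer is $(e\ln 2)/2\approx 0.942$, by the result of Majani and Rumsey on uniform inputs \cite{mr}. For $q$ inputs, the uniform distribution guarantees only a fraction of order $1/q$ \cite{sf}. Group codes can do better because they can confine themselves to a subset of the inputs. Mezghani, Ivrlac and Nossek gave an algorithm for choosing a subset for equiprobable signaling \cite{min}. Egger et al.\ gave channel-dependent bounds on the loss from subset selection when the distribution on the subset is unrestricted \cite{egger}. Gallager's many-to-one mapping approaches capacity if each symbol may carry arbitrarily many labels \cite{gallager,mhu}. We know of no earlier work that decides whether a constant fraction of capacity is guaranteed with one label, or a bounded number of labels, per symbol.

We show that it is not, and that the guarantee decays extraordinarily slowly. If $q$ is a power of two, or if symbols may be discarded, the worst-case ratio of the two capacities lies between $\alpha(q)-5$ and $\alpha(q)+24$. If the group must have order exactly $q$, the ratio also depends on the gaps between the divisors of $q$, and we find its order for every $q$. Abelian groups suffice for the positive results, and the negative results hold for non-Abelian groups as well.

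The inverse Ackermann function is familiar from data structures \cite{tarjan,yao}, interval chains \cite{alon} and the circuit complexity of encoding \cite{gal}. Our recursive splitting of intervals follows the pattern of that literature. The work here is to show that each level of the recursion costs essentially one copy of the group code capacity, and to construct channels on which this cost is incurred at every level.

Section \ref{notation} fixes the definitions. Section \ref{bounds} proves a lower bound on the group code capacity for all channels and a matching upper bound for particular ones. Section \ref{special} evaluates the bounds in special cases and treats the additive loss.

\section{Definitions and notation}\label{notation}

\subsubsection{Channel Model}
A channel $W$ is discrete and memoryless, with input alphabet $\X$ of size $q\ge2$ and an arbitrary finite output alphabet. Logarithms are to base two and $[t]=\{1,\dots,t\}$. We write $I(P)$ for the mutual information under the input distribution $P$, and $C=\max_PI(P)$. As in \cite{sp}, $C_S^U$ denotes the mutual information when the input is uniform on $S\subseteq\X$. Put
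\[
U_d=\max_{|S|=d}C^U_S .
\]

\subsubsection{Group Codes and Labelings}
A shifted group code over a finite group $G$ is a coset of a subgroup of $G^n$. All its elements are used as equiprobable messages, and the decoder is unrestricted. A \emph{labeling} is a map $G\to\X$, applied to each coordinate before transmission. The group code capacity of a labeling is the supremum of the rates of such codes with vanishing average error probability.

We denote by $\Cg$ the maximum of this capacity over Abelian groups and \emph{bijective} labelings. This is the quantity $C_G$ of \cite{sp}, maximized over the Abelian group structures on $\X$. For $M\ge1$, we denote by $C_M$ the maximum over Abelian groups and labelings that are at most $M$-to-one and not necessarily onto. Thus $C_1$ allows symbols to be discarded, and $\Cg\le C_1\le C_2\le\dots\le C$. The worst-case ratios are
\[
\rho(q)=\sup_W\frac{C}{\Cg},\qquad \rho_M(q)=\sup_W\frac{C}{C_M},
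\]
where $W$ ranges over channels with $q$ inputs and $C>0$.

\subsubsection{Divisors}
Let $p$ be the least prime factor of $q$. Let $\gamma$ be the maximum of $\log d'/\log d$ over consecutive divisors $2\le d<d'$ of $q$, with $\gamma=1$ when $q$ is prime.

\subsubsection{The Ackermann Hierarchy}
For integers $m\ge1$ let
\[
F_0(m)=m+1,\qquad F_{j+1}(m)=F_j^{(m)}(m),
\]
where $F^{(m)}$ is the $m$-fold iterate. Then $F_1(m)=2m$, $F_2(m)=m2^m$, and $F_3(m)$ is at least a tower of $m$ twos. We have $F_j(m)>m$, and $F_j(m)$ is nondecreasing in both $j$ and $m$. With $\mu=\lfloor\log M\rfloor$, define
\[
\alpha_M(q)=\min\{k\ge1: F_k(k+\mu)\ge q\},\quad \alpha(q)=\alpha_1(q).
\]
For fixed $M$, $\alpha_M(q)$ tends to infinity with $q$. The usual definitions of the inverse Ackermann function differ from $\alpha$ by a bounded amount.

\subsubsection{Two Standard Facts}
Mutual information is concave and nonnegative in the input distribution. Hence, for any channel and $0\le\theta\le1$,
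\begin{equation}\label{dom}
P'\ge\theta P\ \text{pointwise}\quad\Longrightarrow\quad I(P')\ge\theta I(P).
\end{equation}
For a Markov chain $Z-X-Y$,
\begin{equation}\label{chain}
I(X;Y)=I(Z;Y)+I(X;Y|Z).
\end{equation}
For an event $E$, $I(X;Y|E)$ is computed under the conditional law given $E$. Events of probability zero are ignored.

\section{Bounds on the Capacity of Optimally Labeled Group Codes}\label{bounds}

We begin by removing the codes from the problem. Let $W^{(M)}$ be the channel with input alphabet $\X\times[M]$ that ignores the second component and applies $W$ to the first.

\begin{lemma}\label{reduction}
We have
\[
\Cg=\max_{d\mid q}U_d,\qquad C_1=\max_{d\le q}U_d,
\]
and $C_M(W)=C_1(W^{(M)})$. These values are unchanged if non-Abelian groups are allowed.
\end{lemma}

This lemma combines known arguments, namely the uniformity of the coordinates of a group code, as used in \cite{sp}, and multilevel coding \cite{ih}. A proof is in the appendix.

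\subsection{Lower bound}

\begin{theorem}\label{lower}
For every channel with $q$ inputs and every $M\ge1$,
\[
\Cg\ge\frac{C}{\alpha(q)+2p+4\gamma+12},\qquad C_M\ge\frac{C}{\alpha_M(q)+24}.
\]
\end{theorem}

\textbf{Proof:} We write an optimal input as a mixture of uniform inputs of different sizes and reveal the size in about $\alpha(q)$ stages. The information that the output carries about each stage is then compared with the mutual information of one uniform input.

\subsubsection{Replacing an auxiliary variable by a uniform input}
Call a distribution \emph{$d$-flat} if all its probabilities are at most $1/d$. Mixtures of $d$-flat distributions are $d$-flat.

\begin{lemma}\label{emulate}
Let $2\le d\le q$ be an integer. Let $Z-X-Y$ be a Markov chain in which $Y$ is the output of $W$ on $X$. Suppose that $Z$ takes at most $L$ values and that every $P_{X|Z=z}$ is $d$-flat. Then, for every integer $J$ with $d^J>L$,
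\begin{equation}\label{em1}
I(Z;Y)\le\frac{J}{1-L/d^J}\,U_d .
\end{equation}
In particular,
\begin{equation}\label{em2}
I(Z;Y)\le2\lceil\log_d(2L)\rceil\,U_d .
\end{equation}
\end{lemma}

\begin{proof}
First let $Z$ be uniform on $[d]$. The $d\times q$ matrix $P(x|z)$ has row sums one and column sums at most one. Appending $q-d$ identical rows makes it doubly stochastic. By the Birkhoff--von Neumann theorem, the resulting matrix is a mixture of permutation matrices. So there is a random injection $\sigma:[d]\to\X$ such that $\sigma(z)$ has law $P(\cdot|z)$ for each $z$. Take $\sigma$ independent of $Z$ and realize $X$ as $\sigma(Z)$. Given $\sigma$, the input is uniform on $d$ distinct symbols, so
\[
I(Z;Y)\le I(Z;Y,\sigma)=I(Z;Y|\sigma)\le U_d .
\]

Next let $Z=(Z_1,\dots,Z_J)$ be uniform on $[d]^J$. The law of $X$ given $Z_1,\dots,Z_j$ is $d$-flat. The first case therefore gives $I(Z_j;Y|Z_1,\dots,Z_{j-1})\le U_d$, and so $I(Z;Y)\le JU_d$.

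In general, put $N=d^J$ and choose integers $n_z\ge(N-L)P_Z(z)$ with sum $N$. This is possible because rounding up adds at most $L$ in total. Consider a uniform variable on $N$ values, $n_z$ of which are assigned the conditional input law $P(\cdot|z)$. Its mutual information with the output is at most $JU_d$ by the second case. It also equals the mutual information of the channel from $Z$ to $Y$ under the distribution $n_z/N\ge(1-L/N)P_Z(z)$. Now \eqref{dom} gives \eqref{em1}. Taking $J=\lceil\log_d(2L)\rceil$ gives \eqref{em2}.
\end{proof}

The base of the recursion needs only the following rough estimate. For uniform distributions, a sharp inequality of this kind is due to Bristiel and Caputo \cite{bc}.

\begin{lemma}\label{flat}
If $P$ is $d$-flat for an integer $d\ge2$ and is supported on $t$ symbols, then
\[
I(P)\le\big(1+2\lceil\log_d(2t)\rceil\big)U_d .
\]
\end{lemma}

\begin{proof}
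The $d$-flat distributions on $t$ symbols form a polytope of dimension at most $t-1$, whose vertices are the uniform distributions on $d$-element subsets. By Carath\'eodory's theorem, $P$ is a mixture of at most $t$ vertices. Let $Z$ be the index of the mixture. Then $I(X;Y|Z)\le U_d$, and the claim follows from \eqref{chain} and \eqref{em2}.
\end{proof}

\subsubsection{Decomposition into scales}
Let $\D$ be the set of divisors of $q$ other than $1$, and let $U=\max_{d\in\D}U_d=\Cg$. We use only three properties of $\D$: its least element is $p\ge2$, its greatest element is the alphabet size, and consecutive elements $d<d'$ satisfy $d'\le d^\gamma$.

Let $P$ achieve capacity. Order the inputs so that $P(1)\ge\dots\ge P(q)$, and put $P(q+1)=0$. We use the standard decomposition of $P$ into layers. Let
\[
\Pr(T=t)=t\big(P(t)-P(t+1)\big),
\]
and let $X$ be uniform on $[T]$ given $T$. Then $X$ has law $P$. Every event conditioned on below is determined by $T$, so the channel from $X$ to $Y$ remains $W$.

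Put $e_1=p$, and let $e_{i+1}$ be the least element of $\D$ that is at least $2e_i$, for as long as one exists. Define the \emph{scale}
\[
K=|\{i:e_i\le T\}| .
\]
Since $e_i\ge2^i$, we have $K\le\log q$.

Given $K=i\ge1$, the law of $X$ is $e_i$-flat and has at most $e_i^{2\gamma}$ symbols in its support. Indeed, if $e_{i+1}$ exists, its predecessor in $\D$ is less than $2e_i$, so $T<e_{i+1}\le(2e_i)^\gamma\le e_i^{2\gamma}$. Otherwise $T\le q<2e_i\le e_i^{2\gamma}$. Lemma \ref{flat} gives
\begin{equation}\label{base}
I(X;Y|K=i)\le c_0U,\qquad c_0=4\gamma+5 .
\end{equation}

\subsubsection{Recursion over the scales}

\begin{lemma}\label{recursion}
For all integers $m\ge k\ge1$,
\[
I\big(X;Y\,\big|\,m\le K<F_k(m)\big)\le(c_0+k+3)U .
\]
\end{lemma}

\begin{proof}
Fix $k$ and put $\beta=1/(1-k2^{-k})$. We show by induction on $j$ that, for all $m\ge k$,
\begin{equation}\label{ind}
I\big(X;Y\,\big|\,m\le K<F_j(m)\big)\le(c_0+j\beta)U .
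\end{equation}
For $j=0$ this is \eqref{base}.

For the inductive step, let $E$ be the event $m\le K<F_{j+1}(m)$, and put $m_l=F_j^{(l)}(m)$. Then $E$ is the disjoint union of the $m$ events
\[
m_l\le K<F_j(m_l),\qquad l=0,\dots,m-1 .
\]
Let $Z$ indicate which of them occurs. By the inductive hypothesis, $I(X;Y|Z,E)\le(c_0+j\beta)U$. On $E$ we have $T\ge e_m\ge2^m$, so the law of $X$ given any value of $Z$ is $e_m$-flat. Apply \eqref{em1} with $d=e_m$, $L=m$ and $J=1$:
\[
I(Z;Y|E)\le\frac{U}{1-m2^{-m}}\le\beta U .
\]
By \eqref{chain}, this proves \eqref{ind} for $j+1$.

Finally, $k2^{-k}\le1/2$ gives $k\beta\le k+2k^22^{-k}\le k+3$.
\end{proof}

\subsubsection{The smallest scales}
Take $k=\alpha(q)$. Since $K<q\le F_k(k)$, Lemma \ref{recursion} gives
\begin{equation}\label{high}
I(X;Y|K\ge k)\le(c_0+k+3)U .
\end{equation}
On the event $1\le K<k$, the scale takes at most $k$ values, and the law of $X$ given the scale is $p$-flat. By \eqref{chain}, \eqref{em2} and \eqref{base},
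\begin{align}
I(X;Y|1\le K<k)&\le\big(c_0+2\lceil\log(2k)\rceil\big)U\nonumber\\
&\le(c_0+k+3)U .\label{mid}
\end{align}
Given $K\ge1$, the indicator of $K\ge k$ has mutual information at most $4U$ with $Y$, by \eqref{em2} with $d=p$ and $L=2$. Hence
\[
I(X;Y|K\ge1)\le(k+4\gamma+12)U .
\]

By \eqref{dom}, any distribution on at most $p$ symbols has mutual information at most $pU_p\le pU$. This bounds $I(X;Y|K=0)$. It also bounds $I(B;Y)$, where $B$ is the indicator of $K=0$. To see this, draw symbols $X_0,X_1$ from the two conditional laws of $X$ given $B$, independently of $B$, and realize $X$ as $X_B$. Then
\[
I(B;Y)\le I(B;Y|X_0,X_1)\le pU .
\]
A last use of \eqref{chain} gives $C\le(k+2p+4\gamma+12)U$, which is the first assertion.

\subsubsection{Several labels per symbol}
Run the same argument for $W^{(2^\mu)}$, with $\D=\{2,3,\dots,2^\mu q\}$ and with $2$ in place of both $p$ and $\gamma$. Now $U=C_{2^\mu}(W)\le C_M(W)$ and $e_i=2^i$. Choose an optimal input that gives equal probability to the $2^\mu$ copies of each symbol. Then $T\ge2^\mu$, so
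\[
\mu\le K\le\mu+\log q .
\]
Put $k=\alpha_M(q)$ and $m=k+\mu$. We have
\[
F_k(m)\ge\max(2m,q)\ge\mu+1+q/2>\mu+\log q .
\]
Thus Lemma \ref{recursion} gives the bound in \eqref{high} on the event $K\ge m$. On the event $1\le K<m$, the scale again takes at most $k$ values, so the bound in \eqref{mid} holds there. The remaining steps are unchanged and give $C\le(k+24)U$. \hfill$\square$

\subsection{Upper bound}

The next theorem shows that there are channels whose group code capacity is essentially as small as Theorem \ref{lower} permits.

\begin{theorem}\label{upper}
For all $q\ge2$ and $M\ge1$,
\begin{align*}
\rho_M(q)&\ge\alpha_M(q)-5,\\
\rho(q)&\ge\max\{\alpha(q)-5,\ p/4,\ \gamma/4\}.
\end{align*}
\end{theorem}

\textbf{Proof:} We construct a channel from a tree of depth $k$. An unrestricted input collects one unit of information from each level. A uniform input on any subset collects little more than one unit in total.

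\subsubsection{Construction of the channel}
Fix $k\ge2$ and put $\lambda=2k^2+\mu+1$. Build a rooted tree with all leaves at depth $k$ in depth-first order, completing the subtree of each child before visiting the next child. The $i$th internal node visited, $v_i$, is given
\[
b_i=2^{\lambda^i}
\]
children. Here $v_1$ is the root. For an internal node $v$, let $\ell_v$ be the logarithm of its number of children.

\begin{lemma}\label{size}
The tree has at most $F_{k+2}(k+2+\mu)$ leaves.
\end{lemma}

The proof is in the appendix.

The input alphabet consists of the leaves and any number of \emph{idle} symbols, which lie below no node. For an internal node $v$, let $\phi_v(x)$ be the child of $v$ on the path to $x$ if $x$ lies below $v$, and let $\phi_v(x)=*$ otherwise. Put
\[
\kappa=\Big(\sum_v1/\ell_v\Big)^{-1}\ge\lambda-1\ge2k^2 ,
\]
where sums over $v$ run over the internal nodes. The channel picks a node $v$ with probability $\kappa/\ell_v$, independently of its input $x$, and outputs $(v,\phi_v(x))$.

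For a random input $X$, let $\pi_v$ be the probability that $X$ lies below $v$. Let $H_v$ be the entropy of $\phi_v(X)$ given this event, with $H_v=0$ if $\pi_v=0$. Put
\[
a_v=\pi_vH_v/\ell_v\le\pi_v .
\]
Each leaf lies below exactly $k$ internal nodes, so $\sum_v\pi_v\le k$. With $h$ the binary entropy function,
\[
I(X;Y)=\sum_v\frac{\kappa}{\ell_v}\big(h(\pi_v)+\pi_vH_v\big).
\]
Consequently,
\begin{equation}\label{sandwich}
\kappa\sum_va_v\le I(X;Y)\le1+\kappa\sum_va_v .
\end{equation}
If $X$ is reached from the root by repeatedly choosing a uniformly random child, then $H_v=\ell_v$ and $\sum_v\pi_v=k$. Hence
\begin{equation}\label{cap}
C\ge\kappa k .
\end{equation}

\subsubsection{Analysis of uniform inputs}
Let $S\subseteq\X\times[M]$ have $N$ elements, and let $X$ be the first component of a uniform element of $S$. Then $H_v\le\log N$ for every $v$, and each leaf has probability at most $M/N$. We divide the internal nodes into three classes.

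\emph{Late nodes} are those with $\ell_v>k^2\log N$. They satisfy $a_v\le\pi_v/k^2$, so they contribute at most $1/k$ to $\sum_va_v$. The other nodes, if there are any, form an initial segment $v_1,\dots,v_r$ of the depth-first order.

\emph{Path nodes} are the nodes $u_0,\dots,u_j=v_r$ on the path from the root to $v_r$. For $i<j$, a child of $u_i$ can be described by saying whether it is $u_{i+1}$, and naming it if it is not. This gives
\[
\pi_{u_i}H_{u_i}\le1+(\pi_{u_i}-\pi_{u_{i+1}})\ell_{u_i}.
\]
Also $a_{u_j}\le\pi_{u_j}$. After division by $\ell_{u_i}$ the sum telescopes, so the path nodes contribute at most $\pi_{u_0}+1/\kappa\le1+1/\kappa$.

\emph{Finished nodes} are the nodes $v_i$ with $i<r$ that are not ancestors of $v_r$. Suppose there is at least one. The subtree of a finished node is completed before $v_r$ is visited. Thus every leaf below a finished node is a child of one of $v_1,\dots,v_{r-1}$, and there are at most $b_1+\dots+b_{r-1}\le2b_{r-1}$ such leaves. Since $v_r$ is not late,
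\[
\log N\ge\lambda^r/k^2\ge2\lambda^{r-1},
\]
that is, $N\ge b_{r-1}^2$. The total probability of these leaves is therefore at most
\[
\frac{2Mb_{r-1}}{N}\le\frac{2M}{2^\lambda}\le2^{1-2k^2}\le\frac1{k^2}.
\]
Each of them lies below $k$ internal nodes, so the finished nodes contribute at most $1/k$.

Add the three contributions. By \eqref{sandwich} and Lemma \ref{reduction},
\begin{equation}\label{small}
C_M\le\kappa\Big(1+\frac2k+\frac2\kappa\Big)\le\kappa\Big(1+\frac1k\Big)^2 .
\end{equation}
Together with \eqref{cap}, this gives
\[
C/C_M\ge k(1+1/k)^{-2}\ge k-2 .
\]

The first assertion is trivial if $\alpha_M(q)\le4$. Otherwise take $k=\alpha_M(q)-3$. By Lemma \ref{size} and the definition of $\alpha_M$, the tree has fewer than $q$ leaves. Complete the alphabet with idle symbols. This proves $\rho_M(q)\ge\alpha_M(q)-5$, and hence $\rho(q)\ge\rho_1(q)\ge\alpha(q)-5$.

\subsubsection{Gaps between divisors}
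Let input $1$ always produce the output $0$, and let every other input produce a fair bit. Then $C\ge h(1/4)-1/2>1/4$. Mutual information is at most the average divergence of the rows of $W$ from any fixed output distribution. Choosing the fair bit gives $I(P)\le P(1)$. Every divisor of $q$ other than $1$ is at least $p$, so $\Cg\le1/p$ and $\rho(q)\ge p/4$.

For the last bound we may assume that $q$ is composite. Let $d<d'$ be consecutive divisors attaining $\gamma$, and put $t=\lfloor\sqrt{d'}\rfloor$. Let $Y=X$ if $X\in[t]$, and $Y=0$ otherwise. Then $C=\log(t+1)\ge\frac12\log d'$. If $|S|\le d$, then $C_S^U\le\log d$. If $|S|\ge d'\ge t^2$, then
\[
C_S^U=H(Y)\le1+\frac{\log t}{t}\le2\log d .
\]
Thus $\Cg\le2\log d$ and $\rho(q)\ge\gamma/4$. \hfill$\square$

\section{Special cases and variants}\label{special}

\subsection{Particular Alphabet Sizes}

Theorems \ref{lower} and \ref{upper} give the following.

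\begin{cor}
For all $q\ge2$,
\[
\alpha(q)-5\le\rho_1(q)\le\alpha(q)+24,
\]
and $\rho(q)=\Theta(\alpha(q)+p+\gamma)$ with absolute constants. If $q$ is a power of the prime $p$, then $\gamma\le2$, so
\[
\alpha(q)-5\le\rho(q)\le\alpha(q)+2p+20 .
\]
\end{cor}

Thus $\rho(q)=\alpha(q)+O(1)$ for powers of two. If $q$ is twice an odd prime, then $\rho(q)=\Theta(\log q)$. If $q$ is prime, then $\rho(q)=\Theta(q)$, which is the known order for the uniform input \cite{sf}.

\subsection{Many-to-One Labelings}

\begin{cor}
For all $q\ge2$ and $M\ge1$,
\[
\alpha_M(q)-5\le\rho_M(q)\le\alpha_M(q)+24 .
\]
\end{cor}

Gallager's mapping with at most $M(q)$ labels per symbol therefore guarantees a constant fraction of capacity exactly when $\alpha_{M(q)}(q)$ is bounded. For example, let $M=\log^*q$, the least height of a tower of twos that reaches $q$. Then $F_4(4+\mu)\ge F_3(F_3(4+\mu))\ge F_3(M)\ge q$, so $\rho_M(q)\le28$. A constant number of labels, on the other hand, fails in the following strong sense.

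\begin{cor}
For every $M\ge1$ and $\epsilon>0$ there is a channel with $C\ge1/\epsilon$ on which shifted group codes have capacity at most $\epsilon$, for every finite group and every labeling that is at most $M$-to-one.
\end{cor}

\begin{proof}
Erase the output of the tree channel with probability $1-1/(\kappa\sqrt k)$, independently of everything else. This divides every mutual information by $\kappa\sqrt k$. By \eqref{cap} and \eqref{small}, the new channel has $C\ge\sqrt k$ and $C_M\le3/\sqrt k$. Take $k$ large. Lemma \ref{reduction} covers non-Abelian groups.
\end{proof}

\subsection{Additive Loss}

The worst-case difference of the two capacities grows much faster than their ratio.

\begin{theorem}\label{additive}
Over channels with $q$ inputs,
\[
\sup_W\,(C-C_1)=\log\log q+O(1).
\]
If $q$ is a power of two, the same holds with $\Cg$ in place of $C_1$.
\end{theorem}

The proof is in the appendix.

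\section{Conclusion}

Choosing the best group structure brings shifted group codes within a factor $\alpha(q)+O(1)$ of the Shannon capacity on every channel, provided that $q$ is a power of a fixed prime or that symbols may be discarded. This factor is optimal up to the additive constant. For other alphabet sizes, the only further loss, up to a constant factor, comes from gaps between divisors. We have not optimized the constants. Since $\alpha(q)\le3$ for all $q\le2^{4\cdot10^8}$, they dominate our bounds for alphabets of practical size, and the exact worst case for small nonbinary alphabets is not determined here.

\section{Appendix}

\subsection{Proof of Lemma \ref{reduction}}

Let $G$ be any group of order $q$, identified with $\X$. Projection onto a coordinate is a homomorphism on any subgroup of $G^n$, so its nonempty fibers have equal size. Each coordinate of a uniform codeword of a shifted group code is therefore uniform on a coset of a subgroup of $G$. The size of that coset divides $q$. Hence
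\[
I(X^n;Y^n)\le\sum_{i=1}^nI(X_i;Y_i)\le n\max_{d\mid q}U_d ,
\]
and Fano's inequality gives the converse. Commutativity was not used.

For achievability, let $|S|=d>1$ divide $q$. Write $q=p_1\cdots p_s$ as a product of primes, ordered so that $d=p_1\cdots p_r$. Take $G=\bigoplus_{i\le s}\Z_{p_i}$, and choose a bijective labeling that maps the subgroup $\bigoplus_{i\le r}\Z_{p_i}$ onto $S$. A uniform input on $S$ is then a tuple $(V_1,\dots,V_r)$ of independent uniform variables, and
\[
C_S^U=\sum_{i=1}^rR_i,\qquad R_i=I(V_i;Y,V_1,\dots,V_{i-1}).
\]

Fix $\epsilon>0$ and put $k_i=\lfloor n\max(R_i-\epsilon,0)/\log p_i\rfloor$. Encode level $i$ by a uniformly random affine map $\Z_{p_i}^{k_i}\to\Z_{p_i}^n$, independently across levels. Decode the levels in order by joint typicality with the output and the earlier levels. At level $i$, each incorrect codeword is uniform and independent of the transmitted words and the output. If the earlier levels are supplied correctly, it passes the test with probability at most $2^{-n(R_i-\epsilon/2)}$, for a small enough typicality parameter and large $n$. By the union bound, the ensemble average error probability tends to zero.

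Fix a realization whose error probability is at most this average. For large $n$ it is injective, since a noninjective affine encoder has error probability at least $1/2$. Its image is a shifted group code of rate at least $C_S^U-r\epsilon-o(1)$. This proves the formula for $\Cg$.

Applying that formula to every subset of $\X$ gives the formula for $C_1$. Finally, a map into $\X$ is at most $M$-to-one exactly when it is the first component of an injection into $\X\times[M]$. \hfill$\square$

\subsection{Proof of Lemma \ref{size}}

The degrees satisfy $b_{i+1}=b_i^\lambda$. Suppose a subtree of height $j\ge1$ has root degree $b$. Let $E_j(b)$ be the first unused term of the degree sequence once that subtree is complete. Then
\[
E_1(b)=b^\lambda,\qquad E_{j+1}(b)=E_j^{(b)}(b^\lambda).
\]
In particular the construction terminates, and $E_j(b)\ge b$. We claim that
\[
E_j(b)+1\le F_{j+1}(b+1)\qquad\text{for }b\ge2^\lambda .
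\]
Since $b\ge16$, we have $b^\lambda\le2^{(\log b)^2}\le2^b$, which gives the case $j=1$. If the claim holds for $j$, then applying it $b$ times and using the case $j=1$ gives
\begin{align*}
E_{j+1}(b)+1&\le F_{j+1}^{(b)}(b^\lambda+1)\\
&\le F_{j+1}^{(b+1)}(b+1)=F_{j+2}(b+1).
\end{align*}

The number of leaves is at most the sum of all the degrees used. This is at most twice the last degree, and hence at most $E_k(2^\lambda)\le F_{k+1}(2^\lambda+1)$. Put $m=k+2+\mu\ge4$. Then $F_2(m)\ge2m^2\ge\lambda$, so $F_2(F_2(m))\ge2^\lambda+1$. Therefore
\[
F_{k+1}(2^\lambda+1)\le F_{k+1}^{(3)}(m)\le F_{k+2}(m),
\]
as required. \hfill$\square$

\subsection{Proof of Theorem \ref{additive}}

Let $T$ and $X$ be as in the proof of Theorem \ref{lower}. By \eqref{chain} and data processing,
\[
C\le I(T;X)+I(X;Y|T)\le I(T;X)+C_1 .
\]
Put $\eta=\sum_{x\le q}1/x$ and $Q(x)=1/(\eta x)$. For $x\le t$ we have $\Pr(X=x|T=t)=1/t\le\eta Q(x)$. Bounding mutual information by the average divergence from $Q$ gives
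\[
C-C_1\le I(T;X)\le\log\eta\le\log(1+\ln q).
\]

Suppose that $q$ is a power of two. Given $S$, let $d$ be the largest power of two not exceeding $|S|$. Let $Z$ be a uniformly random $d$-element subset of $S$, and let $X$ be uniform on $Z$. Then $X$ is uniform on $S$, and
\[
C_S^U\le I(Z;X)+U_d=\log(|S|/d)+U_d\le1+\Cg .
\]
So $\Cg\le C_1\le\Cg+1$ in this case.

It remains to find a channel with $C-C_1\ge\log\log q-O(1)$. We may assume $q\ge8$. Put $r=\lfloor(\log q-1)/2\rfloor$. For $j=r+1,\dots,2r$, form a class of $2^j$ input symbols. The classes use fewer than $q$ symbols in all. On an input from class $j$, the channel reveals $j$, and with probability $r/j$ it also reveals the input. All the remaining symbols produce one further output symbol. Choosing a uniform class, and then a uniform symbol in it, gives
\[
C\ge r+\log r .
\]

Let $S$ be a subset of the union of the classes, with $N_j$ symbols from class $j$ and $N$ symbols in all. Let $J$ be the class of a uniform element of $S$. Put $\Delta=J-\log N$, with positive and negative parts $\Delta^+$ and $\Delta^-$. Since $N_j\le\min(2^j,N)$, we have $J-\log N_J\ge\Delta^+$. As $r/J\ge1/2$,
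\[
C_S^U=H(J)+\mathbb{E}\Big[\frac rJ\log N_J\Big]\le H(J)+r-\tfrac12\mathbb{E}\Delta^+ .
\]
By Gibbs' inequality,
\begin{align*}
H(J)&\le\tfrac12\mathbb{E}|\Delta|+\log\sum_{j\in\Z}2^{-|j-\log N|/2}\\
&\le\tfrac12\mathbb{E}|\Delta|+3 ,
\end{align*}
because the sum is at most $2/(1-2^{-1/2})<8$. For $u\ge0$,
\[
\Pr(\Delta^->u)\le\sum_{j<\log N-u}2^j/N\le2^{1-u},
\]
so $\mathbb{E}\Delta^-\le2/\ln2<3$. Hence $C_S^U\le r+3+\frac12\mathbb{E}\Delta^-\le r+5$.

For a general $S$, condition on whether the input belongs to one of the classes. By \eqref{chain} this costs at most one bit. Thus $C_1\le r+6$, and $C-C_1\ge\log r-6=\log\log q-O(1)$. \hfill$\square$

\end{document}
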